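\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\err}{err}
\def\R{\mathbb{R}} \def\H{\mathcal{H}} \def\B{\mathcal{B}} \def\C{\mathcal{C}}
\def\G{\mathcal{G}} \def\V{\mathcal{V}} \def\E{\mathcal{E}} \def\N{\mathcal{N}}
\def\F{\mathcal{F}} \def\X{\mathcal{X}} \def\S{\mathcal{S}} \def\Z{\mathcal{Z}}
\def\U{\mathcal{U}} \def\T{\mathcal{T}}

\title{\bfseries Optimal Byzantine Fault-Tolerance in Decentralized Optimization\\ over Bounded-Degree Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
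\maketitle

\begin{abstract}
We study decentralized optimization among $n$ agents, up to $f$ of which are Byzantine faulty. Gupta, Doan and Vaidya proved that, under $2f$-redundancy, a filtered projected consensus method converges linearly to the exact non-faulty minimum. They require a complete network and a faulty fraction below roughly $1/(4\kappa^2)$, where $\kappa$ is the condition number. We show that, for $\kappa\ge9$, every fraction $(1-\varepsilon)/(\kappa+1)$ can be tolerated on networks whose degree $D$ depends only on $\varepsilon$. Each agent broadcasts one vector per iteration. For fixed $\varepsilon$ and every placement of the faults, all but $O(f/D)$ non-faulty agents converge exactly, at rate $1-\Omega(1/\kappa)$. Both the threshold $1/(\kappa+1)$ and the order $f/D$ are optimal. We also give a spectral condition under which all non-faulty agents converge on an arbitrary undirected network.
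\end{abstract}

\section{Introduction}

Consider $n$ agents that communicate synchronously over an undirected graph $\G=(\V,\E)$ with $\V=\{1,\ldots,n\}$. Agent $i$ holds a convex differentiable cost $Q_i:\R^d\to\R$. An unknown set $\B$ of at most $f$ agents is Byzantine faulty~\cite{LSP}. These agents may collude, may know the entire state of the system, and may send different messages to different neighbors. The remaining agents, $\H=\V\setminus\B$, seek a point
\begin{equation}
x^*_\H\in\arg\min_{x\in\R^d}\sum_{i\in\H}Q_i(x). \label{eq:goal}
\end{equation}

\begin{definition}[Exact fault-tolerance]
An algorithm has exact fault-tolerance on a set $\C\subseteq\H$ if the estimates of all agents in $\C$ converge to a common solution of~\eqref{eq:goal}, whatever the faulty agents do.
\end{definition}

The usual notion is the case $\C=\H$. Gupta and Vaidya~\cite{GV} showed that it requires the following property.

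\begin{definition}[$2f$-redundancy]
The non-faulty agents have $2f$-redundancy if $\sum_{i\in\S}Q_i$ and $\sum_{i\in\H}Q_i$ have the same minimum points for every $\S\subseteq\H$ with $|\S|\ge n-2f$.
\end{definition}

Suppose that the non-faulty costs have $2f$-redundancy and $\mu$-Lipschitz gradients, and that their average is $\lambda$-strongly convex. Let $\kappa=\mu/\lambda$. Gupta, Doan and Vaidya~\cite{GDV} proved that projected consensus with their \emph{Comparative Elimination} (CE) filter converges linearly if $\G$ is complete and
\begin{equation}
\frac{f}{n-f}<\Big(\sqrt{1+1/\kappa}-1\Big)^2=\frac1{(\kappa+\sqrt{\kappa^2+\kappa})^2}. \label{eq:old}
\end{equation}
Their bound on the squared error contracts by a factor no better than $1-1/(16\kappa^4|\H|)$ per iteration. They left incomplete networks open.

Sparse networks pose two difficulties. First, the faulty agents can surround some non-faulty ones, so a few exceptions must be allowed. Second, as few as a $1/\kappa$ fraction of the agents may be able to tell that a given point is not optimal. When the degree is much smaller than $\kappa$, these agents look like outliers to all their neighbors, and a filter discards them.

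\subsection{Summary of our contributions}

Our main result is the following; Section~\ref{sec:ft} has the precise statements.

\medskip\noindent\textbf{Theorem} (\emph{Informal}): Fix $\varepsilon>0$. Let $\G$ be a $D$-regular expander, where $D$ exceeds a constant that depends on $\varepsilon$ but not on $n$, $d$ or $\kappa$. If $\kappa\ge9$ and
\[ f/n\le(1-\varepsilon)/(\kappa+1), \]
then all but $O(f/D)$ non-faulty agents can solve~\eqref{eq:goal} exactly, with linear rate $1-\Omega(1/\kappa)$. Neither the threshold nor the order of the number of exceptions can be improved.
\medskip

We use two algorithms. The first adds one clipped term to the method of~\cite{GDV}, and we analyze it on every undirected network. In its convergence condition, $\kappa$ multiplies only the \emph{average} number of faulty neighbors, which is why the degree need not grow with $\kappa$. For $\kappa\ge3$ it tolerates every fraction below $1/(\kappa+3)$, with no exceptional agents on a complete network. The second algorithm closes the gap between $\kappa+3$ and $\kappa+1$.

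Our analysis also shows that the unmodified method of~\cite{GDV} converges whenever $f/(n-f)<1/(5\kappa)$, at a rate independent of $n$. This condition is weaker than~\eqref{eq:old} for every $\kappa\ge1$. None of our convergence results requires a unique minimum point.

\subsection{Related work}

Projected consensus is due to Nedi\'c, Ozdaglar and Parrilo~\cite{NOP}. Zhu et al.~\cite{ZLVL} reanalyzed the method of~\cite{GDV} through regularity of the local minimum sets, a viewpoint we adopt. They assume a complete network, a unique solution and more than $2f$-redundancy. Zhai et al.~\cite{Zhai} obtain exact fault-tolerance on incomplete networks, but need $f<n/(3\kappa\sqrt d)$ and in-degrees above $(1-1/(\kappa\sqrt d))n$. The methods in~\cite{WMS,ZVL} compute a point in the convex hull of the non-faulty neighbors' estimates, and need degrees that grow with $d$.

The value $1/(\kappa+1)$ was identified by Yu and Kar~\cite{YK} for \emph{gradient attacks}, in which the attacked agents have corrupted data but follow the algorithm. They use a decaying clipping threshold, as did Chen, Kar and Moura~\cite{CKM}, and we borrow this idea. On a complete network each agent could also act as its own server and query all the others at its own estimate. We therefore do not claim the value of the threshold as new. Our contribution is to attain it against Byzantine agents on bounded-degree networks, at a linear rate.

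Clipping differences between neighbors is due to He, Karimireddy and Jaggi~\cite{HKJ}, and is related to total variation penalties~\cite{PLL}. Gaucher, Dieuleveut and Hendrikx~\cite{GDH} analyze clipping and elimination by comparing the largest number of faulty neighbors with the algebraic connectivity of the non-faulty subgraph. Lemma~\ref{lem:ce} below is in the spirit of their analysis and that of~\cite{GDV}. The optimization guarantees in~\cite{HKJ,PLL,GDH} have a residual error when the costs are heterogeneous.

Giving up a few non-faulty agents on a bounded-degree network goes back to the \emph{almost-everywhere agreement} of Dwork et al.~\cite{DPPU} and Upfal~\cite{Upfal}. Lemma~\ref{lem:prune} is a version of their pruning argument.

\section{Our Algorithms and Their Fault-Tolerance}

Let $\N_i$ be the set of neighbors of agent $i$, and let $D$ bound all degrees. Let $\X_i=\arg\min Q_i$, a closed convex set, and let $[x]_{\X_i}$ be the Euclidean projection onto it. Let $\clip_\tau$ be the projection onto the ball of radius $\tau$ about $0$. A missing message is read as $0$.

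Algorithm~1 has a step size $\eta$, a weight $\omega\in[0,1]$, an integer $b$ and thresholds $\tau_t\ge0$. Its clipped term listens to every neighbor while limiting the influence of each. Its CE term quickly brings back estimates that are far from the rest.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1: Projected Consensus with Clipping and CE Filter}

\noindent Each $i\in\H$ starts from some $x_i^0\in\X_i$ and does the following in iteration $t$.
\begin{itemize}
\item[$\diamond$] \textbf{Step S1 (Broadcast):} Send $x_i^t$ to all neighbors. Let $m^t(i,j)$ be the vector received from $j$.
\item[$\diamond$] \textbf{Step S2 (CE filter):} Eliminate the $b$ neighbors whose vectors are farthest from $x_i^t$, breaking ties arbitrarily (all neighbors, if there are fewer than $b$). Let $\F_i^t$ be the remaining ones.
\item[$\diamond$] \textbf{Step S3 (Update):} Set
\[
x_i^{t+1}=\Big[x_i^t-\eta\sum_{j\in\N_i}\clip_{\tau_t}\big(x_i^t-m^t(i,j)\big)-\eta\omega\sum_{j\in\F_i^t}\big(x_i^t-m^t(i,j)\big)\Big]_{\X_i}.
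\]
\end{itemize}
\hrule\medskip

\noindent\textbf{Remark:} The choice $\tau_t=0$, $\omega=1$, $b=f$ gives the method of~\cite{GDV}. Without the clipped term, the degree would have to grow with $\kappa$. Indeed, greedily choose at least $n/(D^2+1)$ agents at pairwise distance at least $3$ and give them the cost $\norm{x}^2$. Give all others the cost $0$ and a common nonzero initial estimate. Then $\kappa\le D^2+1$, yet for $\tau_t=0$ and $b\ge1$ the latter agents never move, even with no faults.

\medskip
Algorithm~2 is for $D$-regular networks. Given $\varepsilon\in(0,1)$ and $R>0$, its parameters are
\begin{gather*}
\beta_0=\frac1{\kappa+1},\qquad \theta=\frac{\varepsilon\beta_0}3,\qquad \delta=\Big(\frac\theta{400}\Big)^2,\qquad b=\lfloor(f/n+2\delta)D\rfloor,\\
K=\lceil120\ln(1/\delta)\rceil,\qquad T=\lceil1/\delta\rceil,\qquad R_k=61R(1-\theta^2)^k.
\end{gather*}
If descent and agreement are carried out separately, a faulty neighbor can bias both. In Step E3 a neighbor has a single unit of influence, which it must divide between the two. Only an agent that has received many large votes, and so has progress to spare, allows more.

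\medskip\hrule\smallskip
\noindent\textbf{Algorithm 2: Voting and Agreement with a Shared Budget}

\noindent Each $i\in\H$ starts from $x_i=x_i^0$ and does the following in epoch $k=0,1,\ldots$. Its estimate throughout an epoch is the value of $x_i$ at the start of that epoch.
\begin{itemize}
\item[$\diamond$] \textbf{Step E1 (Agreement):} Repeat $K$ times: perform S1 and S2 with $x_i$, and set
$x_i\leftarrow x_i-\frac1{6D}\sum_{j\in\F_i}(x_i-m(i,j))$.
\item[$\diamond$] \textbf{Step E2 (Voting):} Broadcast $v_i=\clip_1\big(([x_i]_{\X_i}-x_i)/R_k\big)$. Let $v_{ij}$ be the vector received from $j$, clipped to the unit ball. Agent $i$ is \emph{loaded} if $\sum_{j\in\N_i}\norm{v_{ij}}^2>\frac52\beta_0D$. Set $w_{ij}=\frac12$ if $i$ is loaded, and $w_{ij}=\min\{\frac12,\,1-\norm{v_{ij}}\}$ otherwise.
\item[$\diamond$] \textbf{Step E3 (Accumulation):} Set $y_i=0$. Repeat $T$ times: broadcast $y_i$, receive $y_{ij}$ from each neighbor $j$, and set
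\begin{equation}
y_i\leftarrow y_i+\frac1D\sum_{j\in\N_i}\Big(v_{ij}+w_{ij}\clip_1(y_{ij}-y_i)\Big). \label{eq:acc}
\end{equation}
Finally, set $x_i\leftarrow x_i+\theta R_k\,y_i/T$.
\end{itemize}
\hrule

\subsection{Fault-Tolerance Property}\label{sec:ft}

We write $h=|\H|\ge2$, use $\avg$ for a uniform average, and let $Q_\H=\avg_{i\in\H}Q_i$.

\begin{assumption}[Common minimum]\label{a1}
The set $\X=\bigcap_{i\in\H}\X_i$ is nonempty.
\end{assumption}
\begin{assumption}[Lipschitz smoothness]\label{a2}
For every $i\in\H$, $\nabla Q_i$ is $\mu$-Lipschitz.
\end{assumption}
\begin{assumption}[Quadratic growth]\label{a3}
For some $\lambda\in(0,\mu]$ and all $x$, $Q_\H(x)-\min Q_\H\ge\frac\lambda2\dist(x,\X)^2$.
\end{assumption}

For $f\ge1$, the hypotheses of~\cite{GDV} imply these. Under $2f$-redundancy, $x^*_\H$ minimizes the sums over both $\H$ and $\H\setminus\{i\}$, so $\nabla Q_i(x^*_\H)=0$. Strong convexity then gives quadratic growth.

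Under Assumption~\ref{a1}, $\X$ is the solution set of~\eqref{eq:goal}. Assumption~\ref{a2} gives $Q_i(x)-\min Q_i\le\frac\mu2\dist(x,\X_i)^2$. Hence, with $\kappa=\mu/\lambda$,
\begin{equation}
\avg_{i\in\H}\dist(x,\X_i)^2\ge\frac1\kappa\dist(x,\X)^2\qquad\forall x\in\R^d. \label{eq:reg}
\end{equation}
Our convergence proofs use Assumptions~\ref{a2} and~\ref{a3} only through~\eqref{eq:reg}. We measure the error of a set $\C\subseteq\H$ by
\[ \err_\C(t)=\min_{x\in\X}\Big(\avg_{i\in\C}\norm{x_i^t-x}^2\Big)^{1/2}. \]

Let $b_i$ be the number of faulty neighbors of $i\in\H$, and let $\bar b=\avg_{i\in\H}b_i$. Let $a>0$ be a lower bound on the algebraic connectivity (second smallest Laplacian eigenvalue) of the subgraph induced by $\H$. In the next theorem $\alpha$ is a \emph{fault-tolerance margin}.

\begin{theorem}[Arbitrary networks]\label{thm:gen}
Let Assumptions~\ref{a1}--\ref{a3} hold, let $b\ge\max_{i\in\H}b_i$ and $\alpha\in(0,1]$, and run Algorithm~1 with $\eta=\alpha/(6D)$.
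\begin{enumerate}
\item[(a)] If $5\kappa b\le(1-\alpha)a$, then $\tau_t=0$ and $\omega=1$ give
\[ \err_\H(t)^2\le\Big(1-\frac{\alpha^2a}{9\kappa D}\Big)^t\err_\H(0)^2. \]
\item[(b)] Suppose that
\begin{equation}
\max\{\kappa\bar b+2b,\ 5b\}\le(1-\alpha)a, \label{eq:cond}
\end{equation}
and let $R>0$ satisfy $R\ge\err_\H(0)$. Set
\[ \rho=1-\frac{\alpha^5a}{1000\kappa D},\qquad \omega=\frac{\alpha^3}{16\kappa},\qquad \tau_t=\frac{\alpha^2}{12}R\rho^t. \]
Then $\err_\H(t)\le R\rho^t$ for all $t\ge0$.
\end{enumerate}
In both cases the algorithm has exact fault-tolerance on $\H$.
\end{theorem}

On a complete network we may take $a=n-f$ and $b=f$. Part (a) then applies when $f/(n-f)<1/(5\kappa)$. For $\kappa\ge3$, part (b) applies when $f/n<1/(\kappa+3)$.

Call a $D$-regular graph an \emph{expander} if all eigenvalues of its adjacency matrix $A$ on the orthogonal complement of the constant vectors lie in $[-2\sqrt D,2\sqrt D]$. Complete graphs are expanders. For fixed $D\ge3$, a random $D$-regular graph is an expander with probability tending to $1$ as $n\to\infty$~\cite{Friedman}.

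\begin{theorem}[Bounded-degree networks]\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let Assumptions~\ref{a1}--\ref{a3} hold, let $\varepsilon\in(0,1)$, and let $\G$ be a $D$-regular expander. Suppose that some point of $\X$ is within distance $R$ of every non-faulty initial estimate. In each case below, for every faulty set $\B$ there is a set $\C\subseteq\H$ on which the algorithm has exact fault-tolerance, with
\[ \err_\C(t)\le C_0R\rho^t\qquad\forall t\ge0. \]
Here $t$ counts communication rounds, and the algorithm's parameters do not depend on $\B$.
\begin{enumerate}
\item[(a)] If $\kappa\ge3$, $f/n\le\frac{1-\varepsilon}{\kappa+3}$ and $D\ge C_0\varepsilon^{-3}$, then Algorithm~1 achieves
\[ |\H\setminus\C|\le\frac{C_0f}{\varepsilon^2D},\qquad \rho=1-\frac{\varepsilon^5}{C_0\kappa}. \]
\item[(b)] If $\kappa\ge9$, $f/n\le\frac{1-\varepsilon}{\kappa+1}$ and $D\ge C_0\varepsilon^{-12}$, then Algorithm~1 (for $\kappa\ge4/\varepsilon$) or Algorithm~2 (for $\kappa<4/\varepsilon$) achieves
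\[ |\H\setminus\C|\le\frac{C_0f}{\varepsilon^8D},\qquad \rho=1-\frac{\varepsilon^7}{C_0\kappa}. \]
\end{enumerate}
If $\G$ is complete, then $\C=\H$. If the agents are assigned to the vertices uniformly at random after $\B$ is fixed, then $\C=\H$ with probability at least $1-n\exp(-\varepsilon^8D/C_0)$.
\end{theorem}

If no bound $R$ is known, the agents can restart from their initial estimates for $2^k$ rounds with the guess $R=2^k$, for $k=1,2,\ldots$, and report the result of the last completed run. The error is then $O(t\rho^{t/4})$ for large $t$.

\begin{theorem}[Optimality]\label{thm:low}
Fix $\mu\ge\lambda>0$, a network and a deterministic algorithm. In each case below there is an instance satisfying Assumptions~\ref{a1}--\ref{a3}, with $Q_\H$ $\lambda$-strongly convex, that has the stated property.
\begin{enumerate}
\item[(a)] If $f/n\ge1/(\kappa+1)$ and $n>2f$, at least $(n-2f)/2$ non-faulty agents fail to converge to $x^*_\H$.
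\item[(b)] Suppose that $f/n\ge1/(\kappa+1)$ and $n\ge2f+2$, and that the messages of each round come from a finite set. Fix any time $t$. Then the instance has $2f$-redundancy and initial errors at most $2$, and at least $(n-2f)/2$ non-faulty agents have error at least $1$ at time $t$.
\item[(c)] If $\kappa\ge2$ and $f\le n/4$, the instance has $2f$-redundancy and at least $\lfloor f/D\rfloor/2$ non-faulty agents fail to converge to $x^*_\H$.
\end{enumerate}
\end{theorem}

Parts (a) and (c) match Theorem~\ref{thm:main}. Part (b) shows that adding $2f$-redundancy gives no uniform convergence rate beyond the threshold. Some restriction on messages is needed there, because agents that exchange entire cost functions can search over subsets of agents~\cite{GV}.

\section{Proof of Theorem~\ref{thm:gen}}\label{sec:p1}

In this section averages are over $\H$, and $\E_\H$ is the set of edges within $\H$. For points $(x_i)_{i\in\H}$ and $\tau>0$, put $\bar x=\avg_ix_i$, $d_{ij}=\norm{x_i-x_j}$, $s=\tau/2$ and $\varphi(v)=\sqrt{\norm v^2+s^2}-s$. Define
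\begin{gather*}
r=\norm{\bar x},\qquad \sigma^2=\avg_i\norm{x_i-\bar x}^2,\qquad V=\avg_i\norm{x_i}^2=r^2+\sigma^2,\\
W=\frac1h\sum_{\{i,j\}\in\E_\H}d_{ij}^2,\qquad
\Psi=\frac1h\sum_{\{i,j\}\in\E_\H}\min\{d_{ij}^2,\tau d_{ij}\},\qquad
G=\frac12\avg_{i,j}\varphi(x_i-x_j).
\end{gather*}
Part I concerns the network and the filter, and holds for arbitrary points. Part II shows that estimates far from $\X$ must disagree. The final step combines the two.

\medskip\noindent\textbf{Part I: The network and the filter.}

\begin{lemma}\label{lem:graph}
We have $W\ge a\sigma^2$, $\Psi\ge\tau aG$ and $\avg_i\varphi(x_i-\bar x)\le2G$.
\end{lemma}
\begin{proof}
The variational characterization of algebraic connectivity, applied to each coordinate, gives
\begin{equation}
\frac1h\sum_{\{i,j\}\in\E_\H}\norm{z_i-z_j}^2\ge\frac a2\avg_{i,j}\norm{z_i-z_j}^2 \label{eq:poin}
\end{equation}
for vectors $z_i$ in any Euclidean space. This proves the first claim.

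For the second we use a classical argument of Schoenberg~\cite{Schoenberg}. The Gaussian kernel is positive semidefinite, so for each $\xi>0$ there are unit vectors $z_i$ with $1-e^{-\xi d_{ij}^2}=\frac12\norm{z_i-z_j}^2$. The identity $\sqrt y=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-\xi y})\xi^{-3/2}d\xi$ gives
\[ \varphi(x_i-x_j)=\frac1{2\sqrt\pi}\int_0^\infty\big(1-e^{-\xi d_{ij}^2}\big)e^{-\xi s^2}\xi^{-3/2}\,d\xi. \]
Integrating~\eqref{eq:poin} yields $\frac1h\sum_{\E_\H}\varphi(x_i-x_j)\ge aG$. Since $\varphi(v)\le\min\{\norm v,\norm v^2/\tau\}$, the second claim follows. The third is Jensen's inequality for the convex function $\varphi$.
\end{proof}

Let agent $i$ receive $m(i,j)$ from $j$, with $m(i,j)=x_j$ for $j\in\H$, and let $\F_i$ be its filter set. Define
\[ p_i=\sum_{j\in\N_i}\clip_\tau(x_i-m(i,j)),\qquad q_i=\sum_{j\in\F_i}(x_i-m(i,j)). \]

\begin{lemma}\label{lem:ce}
The following bounds hold:
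\begin{align}
\avg_i\ip{x_i}{q_i}&\ge\tfrac23W-\tfrac{10}3bV, & \avg_i\norm{q_i}^2&\le2DW, \label{eq:q}\\
\avg_i\ip{x_i}{p_i}&\ge\Psi-\tau\bar b(r+s)-2\tau bG, & \avg_i\norm{p_i}^2&\le2D\Psi+D\bar b\tau^2. \label{eq:p}
\end{align}
\end{lemma}
\begin{proof}
Let $\T_i$ be the set of non-faulty neighbors eliminated by $i$, so $|\T_i|\le b$. Since $b_i\le b$, at most $|\T_i|$ faulty neighbors survive the filter. Each surviving vector is at least as close to $x_i$ as each eliminated one. Hence
\begin{equation}
q_i=\sum_{j\in(\N_i\cap\H)\setminus\T_i}(x_i-x_j)+e_i,\qquad \norm{e_i}\le\sum_{j\in\T_i}d_{ij}. \label{eq:form}
\end{equation}
Thus $\norm{q_i}\le\sum_{j\in\N_i\cap\H}d_{ij}$, and Cauchy--Schwarz gives the second bound in~\eqref{eq:q}.

For the first, use $\ip{x_i}{e_i}\ge-\norm{x_i}\sum_{j\in\T_i}d_{ij}$ and collect the terms of $\sum_i\ip{x_i}{q_i}$ by edges $\{i,j\}\in\E_\H$.
\begin{itemize}
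\item If neither end eliminates the other, the edge contributes $d_{ij}^2$.
\item If only $i$ eliminates $j$, it contributes at least
\[ \ip{x_j}{x_j-x_i}-\norm{x_i}d_{ij}\ge d_{ij}^2-2\norm{x_i}d_{ij}\ge\tfrac23d_{ij}^2-3\norm{x_i}^2. \]
\item If each eliminates the other, then, as $d_{ij}\le\norm{x_i}+\norm{x_j}$, it contributes at least
\[ -(\norm{x_i}+\norm{x_j})d_{ij}\ge\tfrac23d_{ij}^2-\tfrac53(\norm{x_i}+\norm{x_j})^2\ge\tfrac23d_{ij}^2-\tfrac{10}3(\norm{x_i}^2+\norm{x_j}^2). \]
\end{itemize}
Each $\norm{x_i}^2$ is charged at most $b$ times, which proves~\eqref{eq:q}.

Clipping is an odd map, so the non-faulty neighbors contribute exactly $\Psi$ to $\avg_i\ip{x_i}{p_i}$. The faulty ones contribute at least $-\tau\avg_ib_i\norm{x_i}$. Since $\norm{x_i}\le r+s+\varphi(x_i-\bar x)$, Lemma~\ref{lem:graph} gives the first bound in~\eqref{eq:p}. The second follows from Cauchy--Schwarz and $\min\{d_{ij},\tau\}^2\le\min\{d_{ij}^2,\tau d_{ij}\}$.
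\end{proof}

\noindent\textbf{Part II: Error forces disagreement.}

\begin{lemma}\label{lem:geo}
Suppose that $x_i\in\X_i$ for all $i\in\H$, and that $[\bar x]_\X=0$. Then
\[ \sigma^2\ge V/\kappa\qquad\text{and}\qquad G\ge(r-s)/\kappa. \]
\end{lemma}
\begin{proof}
Both claims are trivial if $r=0$. Otherwise let $u=\bar x/r$. Let $u_i$ be the projection of $u$ onto $\{cx_i:c\ge0\}$, and let $g_i=u-u_i$. Projection onto a cone gives
\[ \ip{g_i}{x_i}\le0,\qquad \ip{g_i}{u}=\norm{g_i}^2. \]
The second identity says that $\norm{g_i-u/2}=1/2$. Therefore $\norm{g_i-g_j}\le1$ for all $i,j$.

Let $\gamma=\avg_i\norm{g_i}^2$. For small $\xi>0$, each $\xi u_i$ lies on the segment from $0$ to $x_i$, and so in $\X_i$. Thus $\dist(\xi u,\X_i)\le\xi\norm{g_i}$. Also $\dist(\xi u,\X)=\xi$, because $u$ is normal to $\X$ at $0$. Hence~\eqref{eq:reg} gives $\gamma\ge1/\kappa$. With $\bar g=\avg_ig_i$ we have $\ip{\bar g}{u}=\gamma$, so
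\begin{equation}
\avg_i\ip{g_i-\bar g}{\bar x-x_i}=\avg_i\ip{g_i}{\bar x-x_i}\ge\gamma r,\qquad \avg_i\norm{g_i-\bar g}^2\le\gamma-\gamma^2. \label{eq:cov}
\end{equation}
By Cauchy--Schwarz, $\gamma^2r^2\le\sigma^2(\gamma-\gamma^2)$, that is, $\sigma^2\ge\gamma V\ge V/\kappa$.

For $\norm w\le1$, Cauchy--Schwarz in $\R^{d+1}$ gives
\[ \varphi(v)\ge\ip wv+s\sqrt{1-\norm w^2}-s\ge\ip wv-s\norm w^2. \]
Take $v=x_i-x_j$ and $w=g_j-g_i$, and average over $i,j$. By~\eqref{eq:cov},
\[ G\ge\avg_i\ip{g_i-\bar g}{\bar x-x_i}-s\avg_i\norm{g_i-\bar g}^2\ge\gamma(r-s). \]
This proves the second claim when $r\ge s$. When $r<s$ it follows from $G\ge0$.
\end{proof}

\noindent\textbf{Final step:} Fix $t$, let $x_i=x_i^t$ and $\tau=\tau_t$, and move the origin to $[\bar x]_\X$. Then $V=\err_\H(t)^2$. Put $V^+=\avg_i\norm{x_i^{t+1}}^2\ge\err_\H(t+1)^2$. Every $\X_i$ contains $0$, so projecting onto it does not increase norms, and
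\[ V^+\le V-2\eta\avg_i\ip{x_i}{p_i+\omega q_i}+2\eta^2\avg_i\big(\norm{p_i}^2+\omega^2\norm{q_i}^2\big). \]
Lemma~\ref{lem:ce}, with $\eta D=\alpha/6$ and $\omega\le1$, now gives $V^+\le V-2\eta(P_1+\omega P_2)$, where
\[ P_1=(1-\tfrac\alpha2)\Psi-2\tau bG-\tau\bar b(r+\tau),\qquad P_2=\tfrac23\big((1-\tfrac\alpha2)W-5bV\big). \]

In case (a), $p_i=0$ and $P_1$ is absent. Lemmas~\ref{lem:graph} and~\ref{lem:geo} give $W\ge aV/\kappa$, so $P_2\ge\alpha aV/(3\kappa)$. This is the claimed contraction.

In case (b), put $\hat R=R\rho^t$ and assume inductively that $V\le\hat R^2$. By Lemmas~\ref{lem:graph} and~\ref{lem:geo} and condition~\eqref{eq:cond}, which also gives $\bar b\le(1-\alpha)a/\kappa$,
\begin{align*}
P_1&\ge\tau\Big(\big(\kappa\bar b+\tfrac{\alpha a}2\big)\frac{r-\tau/2}\kappa-\bar b(r+\tau)\Big)\ge\frac{a\tau}{2\kappa}(\alpha r-3\tau),\\
P_2&\ge\tfrac23a\big((1-\tfrac\alpha2)(V-r^2)-(1-\alpha)V\big)\ge\frac a3(\alpha V-2r^2).
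\end{align*}
Substituting $\tau$ and $\omega$, and using $r\le\hat R$, we get
\[ P_1+\omega P_2\ge\frac{a\alpha^3}{24\kappa}\Big(\hat Rr-\frac{\alpha\hat R^2}4+\frac{\alpha V}2-r^2\Big)\ge\frac{a\alpha^4}{48\kappa}\Big(V-\frac{\hat R^2}2\Big). \]
Let $c=\alpha^5a/(144\kappa D)$, which is less than $1$ since $a\le2D$. Then $V^+\le(1-c)V+c\hat R^2/2\le(1-c/2)\hat R^2$. Hence $\sqrt{V^+}\le(1-c/4)\hat R\le\rho\hat R$, completing the induction.

In both cases $\norm{x_i^{t+1}-x_i^t}\le\sqrt h(\sqrt V+\sqrt{V^+})$ is summable over $t$. So each estimate converges. As $\err_\H(t)\to0$, the limits coincide and lie in $\X$. \qed

\medskip\noindent\textbf{Remark:} Part (b) also holds with finite-precision messages. Suppose that non-faulty messages are rounded with error at most $\zeta=(1-\rho)\hat R$. Then $p_i$ changes by at most $D\zeta$, and $q_i$ is within $D\zeta$ of a vector of the form~\eqref{eq:form}. Thus $\sqrt{V^+}\le(1-c/4)\hat R+\zeta/3\le\rho\hat R$.

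\section{Proof of Theorem~\ref{thm:main}}

Part I constructs $\C$. Parts II and III analyze the two algorithms on it. Throughout, $\beta=f/n$.

\medskip\noindent\textbf{Part I: A well-connected core.}

\begin{lemma}\label{lem:prune}
Let $\G$ be a $D$-regular expander with $D\ge8/\delta^3$, where $0<\delta\le1/2$. Let $\S\subseteq\V$ satisfy $|\S|\le k\le n/2$ for an integer $k$. Then there is a set $\Z\supseteq\S$ with $|\Z\setminus\S|\le8k/(\delta^2D)\le\delta k$ such that every vertex outside $\Z$ has at most $(k/n+2\delta)D$ neighbors in $\Z$.
\end{lemma}
\begin{proof}
The case $k=0$ is trivial. Otherwise start with $\Z=\S$ and add violating vertices one at a time. Suppose that $\ell=\lceil8k/(\delta^2D)\rceil$ vertices get added, and stop at that moment. We have $\ell\le k$, and $\ell\le\delta k+1\le\delta n$ because $n>D$. Splitting indicator vectors into constant and orthogonal parts gives
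\[ \Big(\frac kn+2\delta\Big)D\ell<\mathbf 1_{\Z\setminus\S}^\top A\mathbf 1_\Z\le\frac{D\ell(k+\ell)}n+2\sqrt{D\ell(k+\ell)}\le\Big(\frac kn+\delta\Big)D\ell+2\sqrt{2Dk\ell}. \]
So $\ell<8k/(\delta^2D)$, a contradiction.
\end{proof}

Apply the lemma with $\S=\B$ and $k=f$, for a value of $\delta$ specified below. Let $\C=\V\setminus\Z$, and from now on treat every agent in $\Z$ as faulty. Put
\[ b=\lfloor(\beta+2\delta)D\rfloor,\qquad a=(1-\beta-3\delta)D, \]
and note that $2\sqrt D\le\delta D$. The set $\C$ has the following properties.
\begin{enumerate}
\item[(i)] $|\H\setminus\C|\le8f/(\delta^2D)\le\delta f$, and each agent of $\C$ has at most $b$ neighbors in $\Z$.
\item[(ii)] The subgraph induced by $\C$ has algebraic connectivity at least $a$. Indeed, for a vector $z$ supported on $\C$ with zero sum, its Laplacian form is at least $(D-b)\norm z^2-z^\top Az\ge a\norm z^2$.
\item[(iii)] The average over $\C$ of the number of neighbors in $\Z$ is at most $(1+\delta)^2\beta D$. Indeed, the number of edges leaving $\Z$ is $\mathbf 1_\Z^\top(DI-A)\mathbf 1_\Z\le(1+\delta)D|\Z||\C|/n$.
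\item[(iv)] Since $f\le h/\kappa$ and $\dist(x,\X_i)\le\dist(x,\X)$, inequality~\eqref{eq:reg} and (i) give
\[ \sum_{i\in\C}\dist(x,\X_i)^2\ge(1-\delta)\frac h\kappa\dist(x,\X)^2. \]
In particular, $\bigcap_{i\in\C}\X_i=\X$.
\end{enumerate}

\noindent\textbf{Part II: Algorithm 1.} Under the hypotheses of (a), take $\delta=\varepsilon/26$. By (iv), inequality~\eqref{eq:reg} holds on $\C$ with $\kappa'=\kappa/(1-\delta)$. By (iii), $\kappa'\bar b\le(1+4\delta)\kappa\beta D\le(\kappa\beta+4\delta)D$. As $\kappa\ge3$,
\begin{align*}
a-(\kappa'\bar b+2b)&\ge\big(1-(\kappa+3)\beta-11\delta\big)D\ge\varepsilon D/2,\\
a-5b&\ge(1-6\beta-13\delta)D\ge\varepsilon D/2.
\end{align*}
Moreover $D/2\le a\le D$. So Theorem~\ref{thm:gen}(b) applies to $\C$ with $\kappa'$ and $\alpha=\varepsilon/2$. Together with (i), this proves (a).

\medskip\noindent\textbf{Part III: Algorithm 2.} Let $\kappa\ge9$ and $\beta\le(1-\varepsilon)\beta_0$. Take $\delta$ as in Algorithm~2 and assume $D\ge8/\delta^3$. Then $\beta+3\delta\le\beta_0\le1/10$, so
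\begin{equation}
b\le\beta_0D\le0.1D,\qquad a\ge(1-\beta_0)D\ge0.9D,\qquad |\C|\ge0.9n. \label{eq:num}
\end{equation}
We use the notation of Section~\ref{sec:p1}, and Lemmas~\ref{lem:graph} and~\ref{lem:ce}, with $\C$ in place of $\H$. We claim that at the start of epoch $k$,
\begin{equation}
\dist(\bar x,\X)+60\sigma\le R_k. \label{eq:inv}
\end{equation}
For $k=0$ this holds because $\dist(\bar x,\X)\le R$ and $\sigma\le R$. Assume it for $k$.

\smallskip\emph{The estimates nearly agree after Step E1.} Consider one iteration of that step, with the origin at the current mean. By~\eqref{eq:q}, Lemma~\ref{lem:graph} and~\eqref{eq:num},
\[ \avg_i\Big\lVert x_i-\frac{q_i}{6D}\Big\rVert^2\le\sigma^2-\frac W{6D}+\frac{10b}{9D}\sigma^2\le\Big(\frac{59}{60}\Big)^2\sigma^2. \]
So the new value of $\sigma$ and the displacement of the mean are both at most $\frac{59}{60}\sigma$. Over the whole step, the mean moves by at most $59$ times the initial $\sigma$. Hence after Step E1,
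\[ \dist(\bar x,\X)\le R_k,\qquad \sigma\le\delta^2R_k. \]
From now on $x_i$ and $\bar x$ refer to this moment. For $j\in\C$ define
\[ u=\frac{[\bar x]_\X-\bar x}{R_k},\qquad v_j^\circ=\frac{[\bar x]_{\X_j}-\bar x}{R_k},\qquad \Gamma=\frac1n\sum_{j\in\C}\norm{v_j^\circ}^2. \]
Then $\norm{v_j^\circ}\le\norm u\le1$, and
\begin{equation}
\ip u{v_j^\circ}\ge\norm{v_j^\circ}^2,\qquad \norm{v_j-v_j^\circ}\le\frac{\norm{x_j-\bar x}}{R_k},\qquad \Gamma\ge\beta_0\norm u^2-\delta. \label{eq:votes}
\end{equation}
The first is the variational inequality for the projection onto $\X_j\supseteq\X$. The second holds because $\clip_1$ and $x\mapsto[x]_{\X_j}-x$ are nonexpansive. The third follows from (iv) and $h/(\kappa n)\ge\beta_0$.

Let $z_i=y_i/T$ at the end of Step E3, and $\bar z=\avg_iz_i$. Each summand in~\eqref{eq:acc} has norm at most $3/2$, and at most $1$ if $i$ is not loaded. In particular $\norm{z_i}\le3/2$.

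\smallskip\emph{The vectors $z_i$ nearly agree.} Write the increment in~\eqref{eq:acc} as
\[ \Delta_i=\frac1{2D}\sum_{j\in\N_i\cap\C}\clip_1(y_j-y_i)+\frac1D\sum_{j\in\N_i\cap\C}v_j+e_i. \]
If $i$ is loaded, $e_i$ comes only from neighbors in $\Z$, so $\norm{e_i}\le\frac32\beta_0$. If $i$ is not loaded, these neighbors contribute at most $\beta_0$. The reduced weights then contribute at most $\frac54\beta_0$, since $\frac12-w_{ij}\le\frac12\norm{v_{ij}}^2$. In both cases
\[ \norm{e_i}\le\tfrac94\beta_0\le a/(4D). \]
Extend $v_j$ by zero on $\Z$. By the eigenvalue bound, the middle term of $\Delta_i$ differs from the fixed vector $\frac1n\sum_{j\in\C}v_j$ by at most $\delta$ in root mean square over $\C$.

Let $S=\avg_i\norm{y_i-\bar y}^2$, and compute $\Psi$ and $G$ for the points $y_i$ with $\tau=1$. Lemma~\ref{lem:graph} gives $\Psi\ge aG$ and $\avg_i\norm{y_i-\bar y}\le2G+\frac12$. Therefore
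\[ \avg_i\ip{y_i-\bar y}{\Delta_i}\le-\frac\Psi{2D}+\delta\sqrt S+\frac a{4D}\Big(2G+\frac12\Big)\le\delta\sqrt S+\frac18. \]
Since $\norm{\Delta_i}\le3/2$ and $\sqrt S\le3T/2$, each iteration increases $S$ by at most $3\delta T+5/2$. Initially $S=0$, so
\begin{equation}
\avg_i\norm{z_i-\bar z}^2\le3\delta+\frac5{2T}\le9\delta. \label{eq:spread}
\end{equation}

\emph{Their mean is a direction of progress.} Let $\S$ consist of the agents $i\in\C$ for which
\[ \norm{v_i-v_i^\circ}>\delta\qquad\text{or}\qquad\frac1D\sum_{j\in\N_i\cap\C}\norm{v_j^\circ}^2<\Gamma-\delta. \]
By~\eqref{eq:votes} and $\sigma\le\delta^2R_k$, at most $\delta^2n$ agents satisfy the first condition. For the second, apply the eigenvalue bound to the vector $(\norm{v_j^\circ}^2)_{j\in\C}$, extended by zero. The squared deviations of its neighborhood averages from $\Gamma$ sum to at most $4n/D$, so at most $4n/(\delta^2D)\le\delta n/2$ agents satisfy that condition. Thus $|\S|\le\delta n$.

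Lemma~\ref{lem:prune} gives a set $\U\supseteq\S$ with $|\U|\le2\delta n$ such that each vertex outside $\U$ has at most $3\delta D$ neighbors in it. Call the agents of $\C\setminus\U$ \emph{good}. This notion is used only within the present epoch.

Fix a good agent $i$, and let $\Gamma_i$ be $1/D$ times the sum of $\norm{v_j^\circ}^2$ over its good neighbors $j$. Then
\[ \Gamma_i\ge\Gamma-4\delta\ge\beta_0\norm u^2-5\delta. \]
If $i$ is loaded, then also $\Gamma_i\ge\frac52\beta_0-b/D-3\delta-2\delta\ge\frac32\beta_0-5\delta$, because $\norm{v_j}^2\le\norm{v_j^\circ}^2+2\delta$ for good $j$.

In~\eqref{eq:acc}, $y_i$ together with the clipped terms of the good neighbors forms a convex combination of good agents' vectors $y_j$. We bound the inner product of $u$ with the remaining terms.
\begin{itemize}
\item The votes of the good neighbors contribute at least $\Gamma_i-\delta$, by~\eqref{eq:votes}.
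\item The neighbors in $\C\cap\U$ contribute at least $-\frac92\delta$.
\item The neighbors in $\Z$ contribute at least $-b/D$ if $i$ is not loaded, and at least $-\frac32b/D$ if it is.
\end{itemize}
As $b/D\le(1-\varepsilon)\beta_0+2\delta$, the total is at least $\beta_0(\norm u^2-1+\varepsilon)-12.5\delta$ if $i$ is not loaded, and at least $\frac32\varepsilon\beta_0-13.5\delta$ if it is. Both bounds are at least
\[ \nu=\beta_0(\norm u^2-1+\varepsilon)-14\delta. \]
So in each iteration the minimum of $\ip u{y_i}$ over the good agents changes by at least $\nu$. Hence $\ip u{z_i}\ge\nu$ for every good $i$. The other agents form at most a $2\delta/0.9$ fraction of $\C$ and satisfy $\ip u{z_i}\ge-1.5\ge\nu-1.6$. Consequently
\begin{equation}
\ip u{\bar z}\ge\beta_0(\norm u^2-1+\varepsilon)-18\delta. \label{eq:drift}
\end{equation}

\emph{The induction closes.} The new mean is $\bar x+\theta R_k\bar z$. By~\eqref{eq:drift} and $\varepsilon\beta_0=3\theta$,
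\[ \norm{u-\theta\bar z}^2\le(1-2\theta\beta_0)\norm u^2+2\theta\beta_0-6\theta^2+36\theta\delta+\tfrac94\theta^2\le1-3\theta^2. \]
So the new mean is within $(1-\frac32\theta^2)R_k$ of $\X$. By~\eqref{eq:spread}, the new value of $60\sigma$ is at most $60(\delta^2+3\theta\sqrt\delta)R_k\le\frac12\theta^2R_k$. This proves~\eqref{eq:inv} for $k+1$.

The error in epoch $k$ is therefore at most $R_k$. The mean moves by at most $2R_k$ during that epoch, so the estimates on $\C$ converge to a common point of $\X$. An epoch takes $K+1+T=O(\theta^{-2})$ rounds, which gives $\err_\C(t)\le62R\,(1-\Omega(\theta^4))^t$.

\medskip\noindent\textbf{Final step:} Assume the hypotheses of (b). If $\kappa\ge4/\varepsilon$, then $(\kappa+3)\beta\le(1-\varepsilon)(1+\varepsilon/2)\le1-\varepsilon/2$, and Part II applies with $\varepsilon/2$.

If $\kappa<4/\varepsilon$, then $\theta\ge\varepsilon^2/15$. Thus $\delta=\Omega(\varepsilon^4)$ and $\theta^4=\Omega(\varepsilon^7/\kappa)$, with absolute constants. Part III and (i) give the stated degree, rate and number of exceptions.

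Finally, $\C=\H$ whenever no vertex has more than $(\beta+2\delta)D$ neighbors in $\B$. This holds on a complete network, since $f=\beta D+\beta$. Under a random assignment, Hoeffding's inequality for sampling without replacement~\cite{Hoeffding} bounds the probability that a given vertex violates it by $\exp(-8\delta^2D)$. A union bound completes the proof. \qed

\section{Proof of Theorem~\ref{thm:low}}

We work in $\R^2$. An agent is \emph{pinned at $z$} if its cost is $\frac\mu2\norm{x-z}^2$ and its initial estimate is $z$.

\medskip\noindent\textbf{Part (a):} This is the standard indistinguishability argument; compare~\cite{GV,YK}. Split the agents into groups $\V_+$ and $\V_-$ of size $f$ and a group $\V_0$ of size $n_0=n-2f$. Pin $\V_\pm$ at $(\pm1,0)$, and give $\V_0$ zero costs and initial estimates $0$.

In scenario $+$ the faulty group is $\V_-$, and in scenario $-$ it is $\V_+$. The faulty agents simply run the algorithm on their assigned inputs. In scenario $\pm$ the solution is $(\pm1,0)$, and $Q_\H$ is strongly convex with modulus $\mu f/(n-f)\ge\lambda$. The two executions are identical, so each agent of $\V_0$ fails in at least one. Hence at least half of them fail in the same scenario.

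\medskip\noindent\textbf{Part (b):} For $(p,q)\in[0,1]^2$, let $L(p,q)$ be the line through $(1,p)$ and $(-1,q)$. Let \emph{input $(p,q)$} mean the cost $\frac\mu2\dist(x,L(p,q))^2$ with initial estimate $(0,(p+q)/2)$.

The \emph{behavior} of an agent on an input records, for every possible history of received messages up to time $t$, the messages it sends and whether the first coordinate of its estimate at time $t$ is nonnegative. There are finitely many behaviors. Color $(p,q)$ by the tuple of behaviors of all agents of $\V_0$ on that input, and let $M$ be the number of colors.

Fix $Mn_0$ values of $q$. For each $p$, some $n_0$ of these values give the same color. There are infinitely many $p$, so $n_0$ of them share both this subset and this color. We obtain distinct $p_1,\ldots,p_{n_0}$ and distinct $q_1,\ldots,q_{n_0}$ such that all pairs $(p_k,q_l)$ have one color.

Pin $\V_+$ at $(1,p_1)$ and $\V_-$ at $(-1,q_1)$, with faulty groups as in (a). Give the $i$-th agent of $\V_0$ input $(p_1,q_i)$ in scenario $+$ and input $(p_i,q_1)$ in scenario $-$. In each scenario the lines are distinct and pass through the point at which the non-faulty group is pinned. This point is thus the unique common minimum of any two non-faulty agents. As $n-2f\ge2$, $2f$-redundancy holds. Strong convexity holds as in (a), and all initial errors are at most $2$.

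Every agent has the same behavior in both scenarios, so by induction on rounds all messages up to time $t$ coincide. An agent of $\V_0$ whose first coordinate at time $t$ is nonnegative has error at least $1$ in scenario $-$. Any other agent of $\V_0$ has error at least $1$ in scenario $+$. The claim follows.

\medskip\noindent\textbf{Part (c):} Choose a set $\S$ of $\lfloor f/D\rfloor$ agents with zero costs. Make their at most $f$ neighbors outside $\S$ faulty and silent. Pin all other agents at $(1,0)$ in one scenario and at $(-1,0)$ in the other.

Since $|\S|\le n/4$, at least two thirds of the non-faulty agents are pinned, and any $n-2f$ non-faulty agents include a pinned one. So $\lambda$-strong convexity and $2f$-redundancy hold. The agents of $\S$ cannot distinguish the scenarios, and at least half of them fail in one. \qed

\section{Numerical Comparison}

The table evaluates the stated conditions on a complete network of $n=10{,}000$ agents. The three middle columns give the largest $f$ covered. The last gives the smallest $f$ ruled out by Theorem~\ref{thm:low}.

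\begin{center}
\begin{tabular}{c|ccc|c}
$\kappa$ & Condition~\eqref{eq:old} of~\cite{GDV} & Theorem~\ref{thm:gen}(a) & Theorem~\ref{thm:gen}(b) & Theorem~\ref{thm:low}\\\hline
10 & 23 & 196 & 769 & 910\\
100 & 0 & 19 & 97 & 100
\end{tabular}
\end{center}

\section{Summary}

For $\kappa\ge9$, the threshold on the faulty fraction for exact linear convergence is $1/(\kappa+1)$. It can be approached on networks of bounded degree, at the unavoidable price of order $f/D$ exceptional agents. At a fixed relative distance from the threshold, the degree is independent of $n$, $d$ and $\kappa$, and the rate is $1-\Omega(1/\kappa)$. For $3\le\kappa<9$ our results place the bounded-degree threshold between $1/(\kappa+3)$ and $1/(\kappa+1)$, and we leave its exact value for $\kappa<9$ open. The constants in Theorem~\ref{thm:main} are large, and we have not tried to optimize them.

\end{document}
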